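# Min-Max Optimization from Comparisons: Query Complexity with and without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study constrained convex-concave min-max problems in which the solver may only ask which of two points has the larger objective value. Such answers hide the lengths of gradients, which standard saddle-point methods need in order to weight their iterates. We give a method, Ord-Saddle, that uses gradient directions alone. On a $d$-dimensional domain of diameter $D$, it reaches duality gap $\epsilon$ with
$$\tilde O\big(d\cdot\min\{d,\;G^2D^2/\epsilon^2,\;1+LD^2/\epsilon\}\big)$$
comparisons, where the objective is $G$-Lipschitz and, optionally, $L$-smooth. A lower bound shows that this is optimal for the Lipschitz class up to logarithmic factors. For the smooth class, the leading term is within one logarithm of extragradient run on exact function values. We also show that nonsmooth convex minimization takes only $O(dG^2D^2/\epsilon^2)$ comparisons.

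## 1 Introduction

Saddle-point problems underlie robust learning and the computation of equilibria in zero-sum games. Most solvers read gradients, and derivative-free solvers read function values. Sometimes neither is available. A human rater may rank two outcomes without being able to score them, and coevolutionary search selects candidates by rank. The feedback is then a *comparison*: given two points, the oracle says where the objective is larger.

Comparisons are now well understood for smooth convex minimization. Richtárik and Mahran (2026) solve that problem with $\tilde O(d\sqrt{LD^2/\epsilon})$ comparisons, about the cost of solving it with function values. This theory uses two facts. Smoothness lets a local comparison reveal the sign of a directional derivative. Also, a comparison tells the solver which of two candidate solutions is better.

The first fact fails at a kink. The second fails in min-max problems, because the objective values of two points do not tell us which has the smaller duality gap. We therefore ask whether convex-concave problems, smooth or not, can be solved from comparisons at the cost of solving them from values. We know of no earlier result of this kind, even for smooth objectives. This paper answers the question up to logarithmic factors.

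**Contribution.** **(i)** We show that, at a randomly shifted point, $\tilde O(d)$ comparisons recover the gradient direction of any Lipschitz convex-concave function. This needs neither smoothness nor a lower bound on the gradient norm. **(ii)** We give a saddle-point method that uses directions only. It needs $\tilde O(\min\{d,G^2D^2/\epsilon^2\})$ directions in general, and $O(LD^2/\epsilon)$ plus a polylogarithmic term under smoothness. **(iii)** With a matching lower bound, this determines the comparison complexity of the Lipschitz class to be $\tilde\Theta(d\min\{d,G^2D^2/\epsilon^2\})$. **(iv)** We derive a bound without logarithms for nonsmooth convex minimization, and a linear rate for strongly convex-concave problems.

## 2 Related Work

**Comparison-based minimization.** Jamieson et al. (2012), Karabag et al. (2021), Saha et al. (2021), Zhang and Li (2024) and Richtárik and Mahran (2026) treat smooth objectives. Scheinberg and Xiong (2026) work directly with preference relations and assume regular level sets. Nonsmooth convex functions can be minimized by random walks in level sets (Bertsimas and Vempala, 2004), at a higher polynomial cost in $d$. None of these works addresses saddle points.

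**Derivative-free saddle-point methods.** With function values, $O(dG^2D^2/\epsilon^2)$ queries suffice for Lipschitz objectives (Nesterov and Spokoiny, 2017, for minimization; Beznosikov et al., 2020). For smooth objectives, extragradient (Korpelevich, 1976; Nemirovski, 2004) with finite differences uses $O(dLD^2/\epsilon)$ values. Rank-based coevolution can cycle (Watson and Pollack, 2001). Akimoto et al. (2022) prove convergence with rank-based best-response solvers, for smooth and strongly convex-concave objectives. Dorn et al. (2026) give lower bounds for exact values, using a bound of Zhang et al. (2026) in the nonsmooth case. Every such lower bound also applies to comparisons.

**Techniques we build on.** Lee et al. (2018) use a random shift to make a convex function nearly affine, with an absolute error. Our Lemma 1 is a relative-error analogue for monotone operators. Our cuts use the look-ahead of extragradient, as do Solodov and Svaiter (1999) and Anagnostides et al. (2025). We choose query points as in Haugazeau (1968) and Levin (1965). Moving an anchor in stages resembles recursive regularization (Allen-Zhu, 2018; Chen and Luo, 2024).

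## 3 Problem Setup

Let $X\subset\mathbb R^{d_x}$ and $Y\subset\mathbb R^{d_y}$ be known nonempty compact convex sets. Write $z=(x,y)$, $Z=X\times Y$ and $d=d_x+d_y\ge2$. We allow $d_y=0$, which is minimization. The problem is
$$\min_{x\in X}\max_{y\in Y}f(x,y),\qquad \mathrm{Gap}(x,y):=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y),$$
and the goal is a point of $Z$ with gap at most $\epsilon$.

Let $U$ be the product of the open $\rho_0$-neighborhoods of $X$ and $Y$. The radius $\rho_0>0$ is known and may be arbitrarily small; no query count depends on it. On $U$, the function $f$ is Lipschitz, convex in $x$ and concave in $y$. A query $(z,z')\in U^2$ returns
$$\operatorname{sign}(f(z)-f(z'))\in\{-1,0,1\}.$$
We count queries and do not charge for computation.

**Notation.** Norms are Euclidean, $B(a,s)$ is a closed ball, and $\Pi$ denotes projection. The saddle operator is $V(z)=\partial_xf(z)\times\partial_y(-f)(z)$. It is bounded, and has a closed graph and nonempty convex values. Where $f$ is differentiable, which is almost everywhere, it equals $(\nabla_xf,-\nabla_yf)$. Convexity and concavity give
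$$f(x,y')-f(x',y)\le\langle g,z-z'\rangle\qquad\text{for }g\in V(z).\tag{1}$$
Adding (1) at two points shows that $V$ is monotone.

## 4 Ord-Saddle: A Framework for Comparison-Based Min-Max Optimization

The method has two parts: an estimator of the direction of $V$, and a procedure that turns directions into a saddle point. Fix $0<\rho\le\rho_0/2$ and let $W=Z+B(0,\rho)\subset U$.

**Direction estimator.** After a small random shift, comparisons behave like signs of directional derivatives.

**Lemma 1.** *Let $z\in Z$ and $\alpha,p\in(0,1)$, and set $\mu=\rho p^2\alpha^2/(384d^{3/2})$. Draw $w$ uniformly from $z+[-\rho/\sqrt d,\rho/\sqrt d]^d$. With probability at least $1-p$, $f$ is differentiable at $w$ and*
$$\operatorname{sign}(f(w+\mu e)-f(w))=\operatorname{sign}\langle\nabla f(w),e\rangle$$
*for every unit vector $e$ with $|\langle\nabla f(w),e\rangle|>\alpha\|\nabla f(w)\|$. On the same event, if $\nabla f(w)=0$, the equality holds for every unit vector $e$.*

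**Proof:** See Appendix B.1. □

The probe length $\mu$ does not depend on $f$. This matters because comparisons cannot tell us that a gradient is too small to estimate reliably.

**Lemma 2.** *For $\zeta,p\in(0,1)$ there is a procedure $\mathrm{Dir}(z)$, $z\in W$, that picks $w\in W$ with $\|w-z\|\le2\rho$ and makes $O(d\log(d/\zeta))$ comparisons. With probability at least $1-p$, $f$ is differentiable at $w$ and the procedure either correctly reports $V(w)=0$ or returns a unit vector within distance $\zeta$ of $V(w)/\|V(w)\|$.*

**Proof:** See Appendix B.2. □

If Dir ever reports $V(w)=0$, the whole algorithm stops and outputs $\Pi_Z(w)$.

**Algorithmic framework.** The basic subroutine tests whether $-V$ pushes outward on a ball around an anchor $a\in W$. It takes radii $0\le s<s'$, a threshold $\theta>0$ and a margin $0<h\le(s'-s)/2$. With $G$ and $L$ from Section 5, set
$$\kappa=\frac{\theta h}{16G},\qquad r=\max\Big\{\kappa,\sqrt{G\kappa/L}\Big\},\qquad C=W\cap B(a,s).\tag{2}$$

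$\mathrm{Test}(a,s,s',\theta,h)$ starts from $P_1=C$ and repeats the following steps while $P_t\neq\emptyset$.

1. Choose $z_t\in P_t$, and let $E_t=C\cap B(z_t,r)$.
2. Let $\tilde n_t=\mathrm{Dir}(z_t)$, and let $z_t'$ minimize $\langle\tilde n_t,\cdot\rangle$ over $E_t$.
3. Let $n_t=\mathrm{Dir}(z_t')$, $\ell_t(v)=\langle n_t,z_t'-v\rangle$ and $\omega_t=\max_{v\in E_t}\ell_t(v)$.
4. Set $P_{t+1}=\{v\in P_t:\ell_t(v)\ge\omega_t+\kappa\}$.

It then returns any point of
$$Q=\{v\in W\cap B(a,s'):\ \ell_t(v)\ge2\omega_t+3\kappa\text{ for all }t\},$$
or "fail" if $Q$ is empty.

Step 1 follows one of two rules throughout a test. The *anchor rule* takes $z_t=\Pi_{P_t}(a)$. The *centroid rule* projects the centroid of $P_t+B(0,r/2)$ onto $P_t$. We use whichever has the smaller bound in Lemma 4.

Ord-Saddle proceeds in stages. Each stage bisects over the radius until a successful test is adjacent to a failed one, and moves the anchor to the point returned by the successful test. Appendix A gives the pseudocode.

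**Why not average normalized steps?** Normalized descent-ascent controls $\sum_t\langle V(z_t),z_t-v\rangle/\|V(z_t)\|$. By (1), this bounds the gap of the average of the $z_t$ with weights $1/\|V(z_t)\|$. Comparisons do not determine these weights: $\|x\|$ and $\|x\|^2$ give identical answers. In minimization the weights can be replaced by $1/G$, since all terms are nonnegative when $v$ is a minimizer. A duality gap involves every $v\in Z$, and then the terms have both signs.

**Why use balls?** We cannot add a regularizer to a function whose scale is unknown, but we can add a constraint. When a ball constraint is active, its curvature confines the solution, much as a regularizer would.

## 5 Query Complexity Analysis

We use the following assumptions, with known constants.

**A1:** $f$ is convex-concave and $G$-Lipschitz on $U$, and $Z$ has diameter at most $D$.

**A2** (optional)**:** $\nabla f$ is $L$-Lipschitz on $U$. Without A2 we set $L=\infty$, so that $r=\kappa$ in (2).

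Let $A=V+\mathcal N_W$, where $\mathcal N_W$ is the normal cone of $W$. This operator is monotone. We measure progress by the residual
$$\operatorname{res}(u)=\min\{\|v\|:v\in A(u)\},\qquad u\in W,$$
which the algorithm never observes.

**Solutions on a ball.** Restricting the problem to a ball of radius $s$ gives a solution $u_s$ and a multiplier $\phi_s$ for the ball constraint.

**Lemma 3.** *For $a\in W$ and $s>0$ there exist $u_s\in W\cap B(a,s)$ and $\phi_s\ge\operatorname{res}(u_s)$ such that:*

*(i) $\langle g,w-u_s\rangle\ge\phi_s(s-\|w-a\|)$ for all $w\in W$ and $g\in V(w)$;*

*(ii) if $b>1$, $u\in W$ and $\|u-a\|\le s/b$, then $\phi_s\le\operatorname{res}(u)/\sqrt{1-b^{-2}}$.*

**Proof:** See Appendix B.3. □

For a given anchor, we fix one such pair for each $s$. The factor in (ii) is $1+O(b^{-2})$, which lets us run many stages while losing only a constant in the residual.

**Guarantee of one test.** We require the accuracy conditions
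$$\rho\le\min\{\rho_0/2,\ D/2,\ h/2,\ \kappa/4\},\qquad\zeta\le\min\{1/2,\ \kappa/(4D)\}.\tag{3}$$
Call a run *accurate* if every call to Dir returns a direction satisfying Lemma 2.

**Lemma 4.** *Test makes at most $1+s^2/r^2$ iterations under the anchor rule, and at most $1+3d\log(1+2s/r)$ under the centroid rule. Under (3), an accurate run satisfies:*

*(i) if Test fails, then $\phi_{s'}<\theta$;*

*(ii) if Test returns $\bar v$, then $\|\bar v-u_{s''}\|^2\le2s'^2+2s''^2-4s^2$ for every $s''\ge s'$.*

**Proof:** See Appendix B.4. □

A failure shows that a ball solution has small residual, but does not locate it. A success locates a ball solution, but does not bound its residual. A success and a failure at adjacent radii give both facts about the same point.

**Lemma 5.** *Suppose $u\in W$ and $\|u-a\|\le R$. Under (3), an accurate run of $\mathrm{Stage}(a,R,b,\theta)$ from Appendix A returns $a^+\in W$ for which some $u^+\in W$ satisfies*
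$$\|u^+-a^+\|\le R/2,\qquad\operatorname{res}(u^+)\le\max\Big\{\theta,\ \frac{\operatorname{res}(u)}{\sqrt{1-b^{-2}}}\Big\}.$$
*In every run, the number of calls to Dir is at most*
$$O(\log b)\cdot\Big(1+\min\Big\{\frac{b^4G^2}{\theta^2},\ \frac{b^3LR}{\theta},\ d\log\Big(2+\frac{b^2G}{\theta}\Big)\Big\}\Big).$$

**Proof:** See Appendix B.5. □

**Complexity of Ord-Saddle.** Iterating Lemma 5 gives the main result.

**Theorem 1.** *Assume A1. Let $0<\epsilon\le GD$, $\delta\in(0,1)$ and $\Lambda=\log(16GD/\epsilon)$. With probability at least $1-\delta$, Ord-Saddle returns a point of $Z$ with gap at most $\epsilon$. It always makes at most*
$$N=O\Big(\min\Big\{\frac{G^2D^2}{\epsilon^2}\Lambda^3\log\Lambda,\ \ \frac{LD^2}{\epsilon}+\Lambda\log\Lambda,\ \ d\Lambda^2\log\Lambda\Big\}\Big)$$
*calls to Dir, and hence $O(Nd(\Lambda+\log d))$ comparisons.*

**Proof:** See Appendix B.6. □

**Remark 1.** Under A2, the leading term of $N$ has no logarithm. In high dimension, deterministic methods that see full gradients already need $\Omega(LD^2/\epsilon)$ calls (Ouyang and Xu, 2021). We do not prove a matching lower bound on the total number of comparisons under A2.

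**Remark 2.** The confidence $\delta$ affects only the probe length $\mu$. If each answer is wrong independently with probability at most $1/2-\nu$, majority voting restores the guarantee. This multiplies the number $T$ of comparisons by $O(\nu^{-2}\log(T/\delta))$.

**Remark 3.** Under the anchor rule, each step is a convex program over $W$ intersected with balls and halfspaces. The centroid rule is needed only for the third bound on $N$.

**A matching lower bound.** The next theorem is not new in substance, since the exact-value bound of Zhang et al. (2026) applies to comparisons. Its random maximum of linear functions and its posterior-mean argument follow that line of work. We include a direct proof so that the characterization is self-contained.

**Theorem 2.** *There are absolute constants $c,d_0>0$ with the following property. For every split $d=d_x+d_y\ge d_0$ and every $0<\epsilon\le cGD$, there is a domain $Z$ of diameter $D$ on which any randomized algorithm that attains gap $\epsilon$ with probability at least $2/3$, for every $f$ satisfying A1, needs*
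$$c\,d\min\{d,\ G^2D^2/\epsilon^2\}/\log^3d$$
*comparisons in the worst case. This holds even if it may query all of $\mathbb R^d$.*

**Proof:** See Appendix B.7. □

## 6 Applications

### 6.1 Nonsmooth convex minimization

Let $d_y=0$. An example is minimizing the worst of several convex losses, when we are told only which of two candidates has the smaller worst-case loss. Here one comparison per step suffices.

Start at $x_1\in X$. At step $t$, draw $w_t$ around $x_t$ as in Lemma 1, draw an independent uniform unit vector $e_t$, and set
$$x_{t+1}=\Pi_X\Big(x_t-\frac D{\sqrt T}\operatorname{sign}\big(f(w_t+\mu e_t)-f(w_t)\big)\,e_t\Big).\tag{4}$$
This is the signed random-direction step of Saha et al. (2021), evaluated at a shifted point.

**Theorem 3.** *Assume A1, and take $\rho=\min\{\rho_0/2,D/(6\sqrt T)\}$ and $p=\alpha\sqrt d=1/(16\sqrt T)$ in Lemma 1. The average $\bar x$ of $x_1,\dots,x_T$ satisfies*
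$$\mathbb Ef(\bar x)-\min_Xf\le3GD\sqrt{d/T}.$$

**Proof:** See Appendix B.8. □

### 6.2 Strongly convex-concave objectives

**Corollary 1.** *Assume A1, A2 and $\epsilon\le GD$. Let $f$ be $\gamma$-strongly convex in $x$ and $\gamma$-strongly concave in $y$ on $U$, with known $\gamma\ge\epsilon/D^2$. Then $O(d(L/\gamma)\Lambda(\Lambda+\log d))$ comparisons give gap at most $\epsilon$ with probability at least $1-\delta$.*

**Proof:** See Appendix B.9. □

## 7 Conclusion

Convex-concave problems can be solved from the ordering of objective values at the standard value-oracle rates, up to logarithmic factors. For Lipschitz objectives these rates are optimal, again up to logarithms. Our oracle compares points that may differ in both players' variables. We leave open whether the same rates are possible when each query may change only one player's variable.

## References

- Akimoto, Y., Miyauchi, Y., and Maki, A. Saddle point optimization with approximate minimization oracle and its application to robust berthing control. *ACM TELO*, 2022.
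- Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.
- Anagnostides, I., Farina, G., Sandholm, T., and Zhang, B. H. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv, 2025.
- Bertsimas, D. and Vempala, S. Solving convex programs by random walks. *JACM*, 2004.
- Beznosikov, A., Sadiev, A., and Gasnikov, A. Gradient-free methods with inexact oracle for convex-concave stochastic saddle-point problem. *MOTOR*, 2020.
- Brascamp, H. J. and Lieb, E. H. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Chen, L. and Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *JMLR*, 2024.
- Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Dorn, Y., Dvinskikh, D., Loginov, T., Osmanov, O., Shestakov, A., Tupitsa, N., and Gasnikov, A. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
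- Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- Haugazeau, Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes.* Thesis, Paris, 1968.
- Jamieson, K., Nowak, R., and Recht, B. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- Karabag, M. O., Neary, C., and Topcu, U. Smooth convex optimization using sub-zeroth-order oracles. *AAAI*, 2021.
- Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekonomika i Mat. Metody*, 1976.
- Lee, Y. T., Sidford, A., and Vempala, S. Efficient convex optimization with membership oracles. *COLT*, 2018.
- Levin, A. Y. On an algorithm for the minimization of convex functions. *Soviet Math. Doklady*, 1965.
- Nemirovski, A. Prox-method with rate of convergence $O(1/t)$ for variational inequalities. *SIAM J. Optim.*, 2004.
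- Nesterov, Y. and Spokoiny, V. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- Ouyang, Y. and Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Math. Program.*, 2021.
- Richtárik, P. and Mahran, A. Near-optimal smooth convex optimization with a comparison oracle. arXiv:2611.29533, 2026.
- Saha, A., Koren, T., and Mansour, Y. Dueling convex optimization. *ICML*, 2021.
- Scheinberg, K. and Xiong, Z. Function-free optimization via comparison oracles. arXiv:2604.26867, 2026.
- Solodov, M. V. and Svaiter, B. F. A new projection method for variational inequality problems. *SIAM J. Control Optim.*, 1999.
- Watson, R. A. and Pollack, J. B. Coevolutionary dynamics in a minimal substrate. *GECCO*, 2001.
- Zhang, C. and Li, T. Comparisons are all you need for optimizing smooth functions. arXiv, 2024.
- Zhang et al. Randomized exact-value lower bound for nonsmooth convex optimization, 2026; as cited in Dorn et al. (2026).

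# Appendix

## A The Ord-Saddle Algorithm

**Stage**$(a,R,b,\theta)$, for an integer $b\ge2$:

1. Set $J=25b^2$, $h=R/(100b)$, and $s_j=R\sqrt j/5$ for $0\le j\le J$.
2. Set $\mathrm{lo}=-1$, $\mathrm{hi}=J-1$ and $a^+=a$.
3. While $\mathrm{hi}-\mathrm{lo}>1$, let $j=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$ and run $\mathrm{Test}(a,s_j,s_{j+1},\theta,h)$.
   - If it returns $\bar v$, set $\mathrm{lo}=j$ and $a^+=\bar v$.
   - If it fails, set $\mathrm{hi}=j$.
4. Return $a^+$.

**Ord-Saddle:**

1. Choose any $a_0\in Z$.
2. For $k=0,\dots,S-1$, set $a_{k+1}=\mathrm{Stage}(a_k,R_k,b_k,\theta)$.
3. Output $\Pi_Z(a_S)$.

| Parameter | Meaning | Value |
|---|---|---|
| $S$ | number of stages | $\lceil\log_2(16GD/\epsilon)\rceil$ |
| $R_k$ | distance bound at stage $k$ | $2D\cdot2^{-k}$ |
| $b_k$ | largest radius divided by $R_k$ | $\min\{k+2,\lceil\sqrt S\rceil+1\}$ |
| $\theta$ | residual threshold | $\epsilon/(12D)$ |
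| $\rho,\zeta$ | accuracy of Dir | largest values satisfying (3) in all stages |
| $p$ | failure probability of Dir | $\delta/N$ |

## B Detailed Analysis

We use three standard facts about a uniform unit vector $\xi\in\mathbb R^d$:

- $\Pr(|\xi_1|\le c)\le c\sqrt d$;
- $\mathbb E|\xi_1|\ge1/(2\sqrt d)$;
- $\Pr(\langle g,\xi\rangle<0<\langle g',\xi\rangle)=\angle(g,g')/(2\pi)$ for nonzero $g,g'$.

### B.1 Proof of Lemma 1

Set $\eta=\alpha/8$, $\tau=\rho p\eta/(3d)$ and $c=p\eta/(2\sqrt d)$, so that $\mu=c\tau$. Let $\xi$ be a uniform unit vector independent of $w$, and let $q=w+\tau\xi\in U$. Almost surely $f$ is differentiable at $w$ and $q$. Call $\xi$ *good for* $w$ if this holds and

- (a) $\operatorname{sign}\langle V(q),\xi\rangle=\operatorname{sign}\langle V(w),\xi\rangle$;
- (b) either $V(q)=0$ or $|\langle V(q),\xi\rangle|>c\|V(q)\|$.

**Most directions are good.** For fixed $\xi$, the total variation distance between the laws of $w$ and $q$ is at most
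$$\frac{\tau\|\xi\|_1}{2\rho/\sqrt d}\le\frac{\tau d}{2\rho}=\frac{p\eta}6.$$
Let $\sigma(v)=\operatorname{sign}\langle V(v),\xi\rangle$. Monotonicity gives $\sigma(q)\ge\sigma(w)$. Hence (a) fails with probability at most $\mathbb E[\sigma(q)-\sigma(w)]\le p\eta/3$.

For (b), replace $q$ by $w$, which is independent of $\xi$. This shows that (b) fails with probability at most $p\eta/6+c\sqrt d=2p\eta/3$.

By Markov's inequality, with probability at least $1-p$ over $w$, the directions that are not good have measure at most $\eta$. Fix such a $w$.

**Nearby gradients are aligned.** Take any $w'\in B(w,\mu)$ and $g'\in V(w')$. Let $\xi$ be good, with $\langle V(w),\xi\rangle\le0$.

If this inner product is negative, then (a) and (b) give
$$\langle V(q),q-w'\rangle<(-c\tau+\mu)\|V(q)\|=0.$$
If it is zero, then (a) and (b) give $V(q)=0$. By monotonicity, $\langle g',q-w'\rangle\le0$ in both cases, with strict inequality in the first. Since $q-w'=\tau\xi+(w-w')$, we obtain
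$$\langle g',\xi\rangle\le c\|g'\|.\tag{5}$$
For $g'\ne0$, the event $0<\langle g',\xi\rangle\le c\|g'\|$ has probability at most $c\sqrt d/2\le\eta/4$.

Suppose $V(w)=0$ and $g'\ne0$. Then (5) holds for every good $\xi$, so $1/2=\Pr(\langle g',\xi\rangle>0)\le5\eta/4$, which is false. Thus $V(w)=0$ forces $V=0$ on $B(w,\mu)$. The function $f$ is then constant on that ball, as the lemma requires.

Suppose $V(w)\ne0$. Some good $\xi$ has $\langle V(w),\xi\rangle<0$, so the strict inequality above gives $g'\ne0$. By (5),
$$\frac{\angle(V(w),g')}{2\pi}=\Pr\big(\langle V(w),\xi\rangle<0<\langle g',\xi\rangle\big)\le\frac{5\eta}4.$$
The angle is therefore at most $\alpha$.

**From gradients to comparisons.** Negating the $y$ block is an isometry. So when $\nabla f(w)\ne0$, the gradient is nonzero and within angle $\alpha$ of $\nabla f(w)$ almost everywhere in $B(w,\mu)$.

If $\langle\nabla f(w),e\rangle>\alpha\|\nabla f(w)\|$, then $\langle\nabla f,e\rangle>0$ almost everywhere in the ball. By Fubini's theorem and continuity, the Lipschitz function $f$ is nondecreasing along every segment of the ball in direction $e$. Its derivative at $w$ in that direction is positive, so $f(w+\mu e)>f(w)$. The negative case is symmetric. □

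### B.2 Proof of Lemma 2

Apply Lemma 1 at $\Pi_Z(z)$ with $\alpha=\zeta/(3\sqrt d)$. The point $w$ lies in $W$ and within $2\rho$ of $z$. Work on the event of Lemma 1.

First probe the coordinate directions $e_1,\dots,e_d$. Since $\alpha<1/\sqrt d$, all answers are ties exactly when $\nabla f(w)=0$. In that case, report zero.

Otherwise let $g=\nabla f(w)/\|\nabla f(w)\|$. A nonnegative answer in direction $e$ implies $\langle g,e\rangle\ge-\alpha$, and a negative answer implies $\langle g,e\rangle\le\alpha$. We use planar bisection, as in Scheinberg and Xiong (2026).

In any plane, one probe gives a half circle with endpoints $e^+$ and $e^-=-e^+$ satisfying $\langle g,e^+\rangle\ge-\alpha$ and $\langle g,e^-\rangle\le\alpha$. Probing the midpoint halves the arc and preserves both inequalities. After $\lceil\log_2(\pi/\alpha)\rceil$ probes, $|\langle g,e^+\rangle|\le2\alpha$.

Set $v_1=e_1$. For $i=2,\dots,d$, run this bisection in $\operatorname{span}(v_{i-1},e_i)$ and call the result $t_i$. Let $v_i$ be a unit vector of that plane orthogonal to $t_i$.

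The vectors $t_2,\dots,t_d,v_d$ are orthonormal, so the component of $g$ orthogonal to $v_d$ has norm at most $2\alpha\sqrt d<2/3$. Hence $|\langle g,v_d\rangle|>\alpha$, and one more probe orients $v_d$ so that $\langle g,v_d\rangle>0$. Then
$$\|v_d-g\|\le2\sqrt2\,\alpha\sqrt d\le\zeta.$$
Return $v_d$ with its $y$ block negated. □

### B.3 Proof of Lemma 3

Let $K\subseteq W$ be nonempty, compact and convex. Apply Kakutani's theorem to
$$(u,g)\mapsto\Big(\arg\min_{v\in K}\langle g,v\rangle\Big)\times V(u)$$
on the product of $K$ with a ball containing the range of $V$. This gives $u\in K$ with $0\in V(u)+\mathcal N_K(u)$. Taking $K=W$ shows that some point of $W$ has residual zero.

Now take $K=W\cap B(a,s)$ and call the solution $u_s$. Since $a$ lies in $W$ and in the interior of the ball, the two normal cones add. Thus, with $e=(u_s-a)/s$,
$$-\phi_se\in A(u_s)$$
for some $\phi_s\ge0$, where $\phi_s=0$ unless $\|e\|=1$. This gives $\operatorname{res}(u_s)\le\phi_s$.

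(i) Since $V(w)\subseteq A(w)$, monotonicity gives
$$\langle g,w-u_s\rangle\ge\phi_s\langle e,u_s-w\rangle\ge\phi_s(s-\|w-a\|).$$

(ii) Assume $\phi_s>0$, and let $v\in A(u)$ have minimal norm. Monotonicity gives
$$\phi_s\langle e,u_s-u\rangle\le\|v\|\,\|u_s-u\|.$$
The point $u_s$ is at distance $s$ from $a$, and $u\in B(a,s/b)$. The angle between $u_s-a$ and $u_s-u$ is therefore acute, with sine at most $1/b$. So $\langle e,u_s-u\rangle\ge\sqrt{1-b^{-2}}\,\|u_s-u\|>0$, and (ii) follows. □

### B.4 Proof of Lemma 4

**Iteration count.** Every point of $E_t$ has $\ell_t\le\omega_t$. Hence $P_{t+1}\cap B(z_t,r)=\emptyset$, whatever Dir returns.

Under the anchor rule, $z_{t+1}\in P_t$, so the projection inequality gives
$$\|z_{t+1}-a\|^2\ge\|z_t-a\|^2+r^2.$$
All iterates lie in $B(a,s)$, which proves the first bound.

Under the centroid rule, the centroid of $P_t+B(0,r/2)$ is within $r/2$ of $z_t$. It therefore lies outside the convex set $P_{t+1}+B(0,r/2)$. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-\exp(-1)$ of its volume (Grünbaum, 1960). So the volume of $P_t+B(0,r/2)$ shrinks by that factor in each iteration. While $P_t\neq\emptyset$, this volume lies between those of balls of radii $r/2$ and $s+r/2$. This proves the second bound.

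**Two estimates.** Fix an iteration of an accurate run. Let $\tilde w$ and $w$ be the points used by its two calls to Dir. Write $\tilde g=V(\tilde w)$ and $g=V(w)$; both have norm in $(0,G]$.

By (3), $W$ has diameter at most $2D$, and $2\rho+2D\zeta\le\kappa$. Hence
$$\Big|\ell_t(v)-\frac{\langle g,w-v\rangle}{\|g\|}\Big|\le\kappa\qquad\text{for all }v\in W.\tag{6}$$

Let $v\in E_t$. The choice of $z_t'$ gives $\langle\tilde n_t,z_t'-v\rangle\le0$, so $\langle\tilde g,z_t'-v\rangle\le G\kappa$. Also $\|w-\tilde w\|\le r+4\rho\le2r$, so $\|g-\tilde g\|\le2\min\{G,Lr\}$. By (2), $\min\{Gr,Lr^2\}\le G\kappa$. Since $\|z_t'-v\|\le2r$,
$$\langle g,z_t'-v\rangle\le G\kappa+4\min\{Gr,Lr^2\}\le5G\kappa.$$
Dividing by $\|g\|$ and allowing for the error in $n_t$ gives
$$\omega_t\le\frac{5G\kappa}{\|g\|}+\kappa\le\frac{6G\kappa}{\|g\|}.\tag{7}$$
Finally, $\|w-a\|\le s+2\rho\le s'-h$.

**Part (i).** Suppose $\phi_{s'}\ge\theta$. Lemma 3(i) gives $\langle g,w-u_{s'}\rangle\ge\theta h=16G\kappa$. By (6) and (7),
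$$\ell_t(u_{s'})\ge\frac{16G\kappa}{\|g\|}-\kappa\ge\frac{15G\kappa}{\|g\|}\ge2\omega_t+3\kappa.$$
This holds for every $t$. So $u_{s'}\in Q$, and Test does not fail.

**Part (ii).** For $s''\ge s'$, Lemma 3(i) and (6) give $\ell_t(u_{s''})\ge-\kappa$. The midpoint $m=(\bar v+u_{s''})/2\in W$ therefore has $\ell_t(m)\ge\omega_t+\kappa$ for all $t$. If $m$ were in $C$, it would belong to the last set $P_t$, which is empty. Hence $\|m-a\|>s$, and the parallelogram law gives
$$\|\bar v-u_{s''}\|^2=2\|\bar v-a\|^2+2\|u_{s''}-a\|^2-4\|m-a\|^2\le2s'^2+2s''^2-4s^2.\qquad\square$$

### B.5 Proof of Lemma 5

For $j<J$ we have $s_{j+1}-s_j\ge R/(50b)=2h$, so Lemma 4 applies to every test. At termination, $\mathrm{hi}=\mathrm{lo}+1$. Set $u^+=u_{s_{\mathrm{hi}+1}}$.

**Residual.** If $\mathrm{hi}<J-1$, the test with index $\mathrm{hi}$ failed, so $\operatorname{res}(u^+)<\theta$ by Lemma 4(i). Otherwise $s_{\mathrm{hi}+1}=bR$, and Lemma 3(ii) gives the other term of the maximum.

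**Distance.** If $\mathrm{lo}=-1$, then $a^+=a$ and $\|u^+-a\|\le s_1=R/5$. Otherwise Lemma 4(ii) gives
$$\|a^+-u^+\|^2\le2s_{\mathrm{lo}+1}^2+2s_{\mathrm{lo}+2}^2-4s_{\mathrm{lo}}^2=\frac{6R^2}{25}<\frac{R^2}4.$$

**Cost.** There are $O(\log b)$ tests. Each has $s\le bR$ and $\kappa=\theta R/(1600bG)$, so
$$\frac sr\le\frac s\kappa\le\frac{1600b^2G}{\theta},\qquad\frac{s^2}{r^2}\le\frac{Ls^2}{G\kappa}\le\frac{1600b^3LR}{\theta}.$$
Each iteration calls Dir twice, and Lemma 4 gives the stated count. □

### B.6 Proof of Theorem 1

**Residual and gap.** Let $u=(u_x,u_y)\in W$. Write the minimal-norm element of $A(u)$ as $v=g+n$, with $g\in V(u)$ and $n\in\mathcal N_W(u)$. For $z'\in Z$, inequality (1) gives
$$f(u_x,y')-f(x',u_y)\le\langle g,u-z'\rangle\le\langle v,u-z'\rangle\le2D\operatorname{res}(u).$$
By the Lipschitz property, every $a\in W$ satisfies
$$\mathrm{Gap}(\Pi_Z(a))\le2D\operatorname{res}(u)+2G(\|a-u\|+\rho).\tag{8}$$

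**Cost.** We have $S=O(\Lambda)$, $b_k=O(\sqrt\Lambda)$ and $G/\theta=12GD/\epsilon$. Summing the first and third bounds of Lemma 5 over the stages gives the first and third bounds on $N$. For the second, use $b_k\le k+2$:
$$\sum_{k<S}(\log b_k)\frac{b_k^3LR_k}{\theta}\le\frac{24LD^2}{\epsilon}\sum_{k\ge0}\frac{(k+2)^3\log(k+2)}{2^k}=O\Big(\frac{LD^2}{\epsilon}\Big).$$
The additive terms contribute $O(\Lambda\log\Lambda)$.

In every stage $R_k\ge\epsilon/(8G)$. Hence $\zeta=\Omega\big((\epsilon/GD)^2/\sqrt\Lambda\big)$, and each call to Dir costs $O(d(\Lambda+\log d))$ comparisons.

**Correctness.** Each call to Dir uses fresh randomness. So all calls satisfy Lemma 2 with probability at least $1-Np=1-\delta$. Work on this event, and note that (3) gives $\rho\le R_S\le\epsilon/(8G)$.

If some call reports $V(w)=0$, apply (8) with $a=u=w$.

Otherwise the run is accurate. Put $\theta_0=\theta$ and $\theta_{k+1}=\theta_k/\sqrt{1-b_k^{-2}}$. We claim that some point within $R_k$ of $a_k$ has residual at most $\theta_k$. For $k=0$, use the point of residual zero from Appendix B.3. Lemma 5 gives the induction step.

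Since $(\lceil\sqrt S\rceil+1)^2\ge S+1$,
$$\prod_{k<S}(1-b_k^{-2})\ge\Big(1-\frac1{S+1}\Big)^S\prod_{j\ge2}(1-j^{-2})\ge\frac13\cdot\frac12.$$
Thus $\theta_S\le3\theta$. By (8), the output has gap at most $6D\theta+4GR_S\le\epsilon$. □

### B.7 Proof of Theorem 2

Exchange the players if necessary so that $d_x\ge d/2$, and let $Y$ be a single point. It suffices to treat minimization, and we write $d$ for $d_x$. By rescaling, take $X$ to be the unit ball, $D=2$ and $G=2\sqrt d$.

**The instance.** Let
$$m=\big\lfloor\min\{d/4,\ (GD/(32\epsilon))^2\}\big\rfloor\ge1,\qquad f(x)=\max_{i\le m}\langle\xi_i,x\rangle,$$
where the $\xi_i$ are independent standard Gaussian vectors. Then $\epsilon\le\frac18\sqrt{d/m}$.

The singular values of an $m\times d$ standard Gaussian matrix lie within $\sqrt m+t$ of $\sqrt d$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001). Take $t=\sqrt d/4$. For large $d$, with probability at least $0.99$ they all lie in $[\sqrt d/4,2\sqrt d]$.

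On that event $f$ is $G$-Lipschitz, and the equations $\langle\xi_i,x\rangle=-\frac14\sqrt{d/m}$ have a common solution in $X$. An $\epsilon$-optimal output $\hat x$ must therefore satisfy
$$\Big\langle\sum_i\xi_i,\hat x\Big\rangle\le-\tfrac18\sqrt{dm}.\tag{9}$$
Fix the algorithm's random seed so that (9) has probability at least $0.66$. We may assume that, on every sequence of answers, it makes exactly $T$ queries with $1\le T\le d^2$, compares distinct points, and outputs a point of $X$.

**An oracle that keeps the posterior a product.** We replace the oracle by one whose answers leave the $\xi_i$ conditionally independent, each a standard Gaussian conditioned on a convex set. Suppose this holds before a query $(x,x')$. Define
$$H_i=\max\{\langle\xi_i,v\rangle:v\in\{x,x'\},\ v\ne0\}.$$
Under the posterior, the $H_i$ are independent and have no atoms.

Let $M=100m^2T$. Cut the real line at the $j/M$-quantiles of every $H_i$, for $0<j<M$. This gives at most $mM$ intervals, each of probability at most $1/M$ under every $H_i$. The new oracle reveals:

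- the highest interval containing some $H_i$;
- the least index $I$ with $H_I$ in that interval;
- the sign of $\langle\xi_I,x-x'\rangle$, which is passed to the algorithm as its answer.

Up to null sets, each answer is a product of convex events. For $i<I$, it says that $H_i$ is at most the lower endpoint. For $i>I$, it says that $H_i$ is at most the upper endpoint. For $i=I$, the sign specifies a halfspace on which $H_I$ is linear, and the interval then specifies a slab. So the posterior keeps its form.

If no two $H_i$ share an interval, then $H_I$ is the unique maximum, and the reported sign almost surely equals $\operatorname{sign}(f(x)-f(x'))$. Two share an interval with probability at most $m^2/M$. The two oracles thus produce the same run with probability at least $0.99$. So (9) has probability at least $1/2$ under the new oracle.

**Each answer moves the posterior mean only slightly.** A Gaussian with identity covariance and any mean, conditioned on a convex set of positive measure, has covariance at most the identity (Brascamp and Lieb, 1976). Apply this to the exponential tilts of a posterior factor with mean $\bar\xi_i$. It gives
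$$\mathbb E\exp\langle v,\xi_i-\bar\xi_i\rangle\le\exp(\|v\|^2/2).$$
By Jensen's inequality, conditioning this factor on an event of probability $\exp(-u)$ moves its mean by at most $\sqrt{2u}$. Applying the same bound to the complement, of probability $q=1-\exp(-u)$, gives the second bound $\frac q{1-q}\sqrt{2\log(1/q)}$.

Use the first bound when $u\le m^{-2}$ or $u\ge1$. Otherwise use the second, with $q/(1-q)\le2u$ and $q\ge1/(2m^2)$. In all cases the mean moves by at most
$$\sqrt2/m+4u\sqrt{\log(2m)}.$$

Let $\mathcal I$ be minus the logarithm of the conditional probability of the observed answer. The answer is a product event, so $\mathcal I$ is the sum of the $m$ corresponding values of $u$. Hence the posterior mean of $\sum_i\xi_i$ moves by at most $\sqrt2+4\mathcal I\sqrt{\log(2m)}$.

There are at most $K=2m^2M$ answers, so $\Pr(\mathcal I>\log K+t)\le\exp(-t)$. Therefore $\mathbb E\mathcal I^2=O(\log^2d)$.

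**Conclusion.** The posterior mean of $\sum_i\xi_i$ is a martingale starting at zero. Its final squared norm thus has expectation $O(T\log^3d)$. Given the answers, $\hat x$ is fixed and $\langle\sum_i\xi_i,\hat x\rangle$ has variance at most $m$. With (9), this gives
$$\frac{dm}{128}\le\mathbb E\Big\langle\sum_i\xi_i,\hat x\Big\rangle^2\le m+O(T\log^3d).$$
For large $d$, it follows that $T=\Omega(dm/\log^3d)$. □

### B.8 Proof of Theorem 3

Let $u$ minimize $f$ over $W$, let $\bar u=\Pi_X(u)$, and let $\Delta_t=f(x_t)-\min_Xf$. Let $n_t$ be the normalized gradient at $w_t$, or zero if that gradient vanishes.

Convexity gives $\langle\nabla f(w_t),w_t-u\rangle\ge f(w_t)-f(u)\ge0$. Whether or not $n_t=0$,
$$\langle n_t,w_t-u\rangle\ge\frac{f(w_t)-f(u)}G\ge\frac{\Delta_t}G-\rho.$$
Since $\|w_t-x_t\|\le\rho$ and $\|u-\bar u\|\le\rho$, we get $\langle n_t,x_t-\bar u\rangle\ge\Delta_t/G-3\rho$.

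Let $\sigma_t$ be the sign observed in (4). By Lemma 1, it differs from $\operatorname{sign}\langle n_t,e_t\rangle$ with probability at most $p+\alpha\sqrt d=1/(8\sqrt T)$. By rotational symmetry,
$$\mathbb E\big[\operatorname{sign}\langle n_t,e_t\rangle\,e_t\mid x_t,w_t\big]=c_dn_t,\qquad c_d\ge\frac1{2\sqrt d}.$$
Hence
$$\mathbb E\langle\sigma_te_t,x_t-\bar u\rangle\ge c_d\Big(\frac{\mathbb E\Delta_t}G-3\rho\Big)-\frac D{4\sqrt T}.$$

Expanding $\|x_{t+1}-\bar u\|^2$ with nonexpansiveness of $\Pi_X$ and summing gives $\sum_t\langle\sigma_te_t,x_t-\bar u\rangle\le D\sqrt T$. Therefore
$$\frac1T\sum_t\mathbb E\Delta_t\le\frac52GD\sqrt{\frac dT}+3G\rho\le3GD\sqrt{\frac dT}.$$
Jensen's inequality completes the proof. □

### B.9 Proof of Corollary 1

The operator $A$ is $\gamma$-strongly monotone. Its zero $u^*$ therefore satisfies $\|u-u^*\|\le\operatorname{res}(u)/\gamma$ for all $u\in W$.

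Suppose $\|a-u^*\|\le R$, and run $\mathrm{Stage}(a,R,2,\gamma R/4)$. By Lemma 5 with $u=u^*$, it makes $O(L/\gamma)$ calls to Dir and returns $a^+$ with
$$\|a^+-u^*\|\le R/2+R/4.$$
Start from any $a\in Z$ and $R=2D$. Repeat with $R\leftarrow3R/4$ until $R\le\epsilon/(4G)$, which takes $O(\Lambda)$ stages.

Choose $\rho$, $\zeta$ and $p$ for these stages as in Appendix A. Then $\rho$ is at most the final $R$, so (8) bounds the gap of the projected final anchor by $\epsilon$. A report of $V(w)=0$ is handled as in Appendix B.6.

In every stage, $\kappa=\gamma R^2/(12800G)$, so $\kappa/D=\Omega((\epsilon/GD)^3)$. Each call to Dir therefore costs $O(d(\Lambda+\log d))$ comparisons. □
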